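\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cut}{\operatorname{Cut}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}
\title{Majority Agreement in a Disconnected Network with Quantum and Almost Quantum Correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many input values a disconnected network can handle in majority agreement when its components share nonlocal correlations. If no component holds a majority and the error is below an absolute constant, entanglement improves on Dowden's deterministic protocol by at most a constant factor. In contrast, correlations from any fixed level of the NPA hierarchy, and hence almost quantum correlations, handle any number of values with arbitrarily small error. For this we assume that the two largest components together exceed half of the network by a constant that depends on the level and the error.

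Both results rest on a classification of the systems of strict inequalities between two parties' outputs that can be satisfied with vanishing error as the output range grows. Every NPA level satisfies all such systems. Quantum correlations satisfy exactly those whose directed graph has no strong component of period two.
\end{abstract}

\section{Introduction}

Consider $n$ processors, each holding an input from $\{1,\ldots,k\}$, which can communicate only inside the components of a known network. In the majority agreement problem of Dowden~\cite{Dowden}, they must produce outputs such that: \\
(i) some value is output by at least $q=\lfloor n/2\rfloor+1$ processors; \\
(ii) whenever all inputs are equal, that value is the common input.

Let $h$ be the size of the largest component. The problem is trivial if $h\geq q$. Otherwise, put
\[ \kappa=\frac{n-h}{q-h}. \]
Dowden's protocol works for $k\leq\kappa$: the largest component votes as a bloc, and $q-h$ further processors are reserved for each value. He proved a corresponding impossibility result for deterministic protocols, assuming that $k\geq3$ and that the two largest components together hold at most half of the processors.

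Processors that cannot communicate may still have prepared shared randomness or entanglement. This does not give them unanimous agreement, simply because it cannot carry a signal (see~\cite{GKM}). For majority agreement, we find that the answer depends on the physics available.

In Theorem~\ref{impossible}, we show that there is an absolute constant $c>0$ such that, in every network with $h<q$, every entangled protocol fails on some input with probability at least $c-\kappa/k$. Thus, for error at most $c/2$, the largest feasible number of values is $\Theta(\kappa)$.

This limit does not follow from the impossibility of signalling. It does not even follow from any fixed level of the Navascu\'es--Pironio--Ac\'in (NPA) hierarchy~\cite{NPA}, the standard sequence of outer approximations to the quantum correlations. By Corollary~\ref{protocol}, correlations of level $\ell$ give majority agreement with error $\eps$ for \emph{every} $k$, once the two largest components together hold $n/2+M(\ell,\eps)$ processors. In particular this applies to the almost quantum correlations of~\cite{AQ}.

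The common source of these results is a two-party problem. Alice and Bob each receive a question and return an integer, and a directed bipartite graph on the questions prescribes whose integer must be smaller. Classically, the error can be made small only if the graph is acyclic. We prove that, with an unbounded range of outputs, every NPA level makes the error small for every graph (Theorem~\ref{levels}), while entanglement does so exactly when no strong component has period two (Theorem~\ref{quantum}).

The directed $4$-cycle was studied by Zohren and Gill~\cite{ZG}, and Zohren, Reska, Gill and Westra~\cite{ZRGW} proved that its quantum error tends to zero. Tavakoli, Zohren and Paw{\l}owski~\cite{TZP} gave numerical evidence of the same for longer cycles. Our quantum construction follows these papers. The obstruction is new as far as we know, and uses an argument of Kalton~\cite{K89,K98} on commutators of trace-class operators.

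Other operational separations from the quantum set have appeared recently. Almost quantum correlations outperform quantum ones in zero-error communication~\cite{Gazi} and violate information causality~\cite{DB}, and Chaturvedi and Paw{\l}owski~\cite{CP} obtained such violations at every NPA level. These results use communication and a growing number of questions. With two questions and two answers no level is exact~\cite{Ch,Pak}, but the gap vanishes as the level rises. Gaps that do not vanish follow from undecidability theorems, through games that encode Turing machines~\cite{NZ,Lin}. Our separation (Corollary~\ref{gap}) uses no communication and three questions per party, and the referee only compares two integers. Its gap is the same at every level.

\section{Results}

\subsection{Boxes and patterns}

Let $X$ and $Y$ be disjoint finite sets of questions, for Alice and Bob respectively. A \emph{box} is a family of distributions $p(a,b\mid x,y)$ on pairs $a,b\in\{0,\ldots,M\}$. It is \emph{commuting} if $p(a,b\mid x,y)=\langle\psi,E^x_aF^y_b\psi\rangle$, where $\psi$ is a unit vector and $(E^x_a)_a$, $(F^y_b)_b$ are projective measurements with every $E^x_a$ commuting with every $F^y_b$. It is \emph{quantum} if, in addition, the two parties act on the two factors of a finite-dimensional tensor product.

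For a finite set $S$ of \emph{labels}, let $\mathcal A_S$ be the real unital $*$-algebra with self-adjoint generators $E^x_a,F^y_b$ ($a,b\in S$) and relations
\[ E^x_aE^x_{a'}=\delta_{aa'}E^x_a,\qquad F^y_bF^y_{b'}=\delta_{bb'}F^y_b,\qquad E^x_aF^y_b=F^y_bE^x_a . \]
It has a basis of \emph{words}
\begin{equation}\label{word}
w=E^{x_1}_{a_1}\cdots E^{x_i}_{a_i}F^{y_1}_{b_1}\cdots F^{y_j}_{b_j}\qquad(i,j\geq0)
\end{equation}
in which consecutive questions differ. Take $S=\{1,\ldots,M\}$ and put $E^x_0=1-\sum_{a\in S}E^x_a$, and similarly for $F^y_0$. For $\ell\geq2$, a box has \emph{level $\ell$} if $p(a,b\mid x,y)=\Lambda(E^x_aF^y_b)$, where $\Lambda$ is a $*$-invariant linear functional on the elements of degree at most $2\ell$, with $\Lambda(1)=1$ and $\Lambda(P^*P)\geq0$ whenever $\deg P\leq\ell$. Such boxes are almost quantum~\cite{AQ}, and a box has every level if and only if it is commuting~\cite{NPA}.

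A \emph{pattern} $D$ is an oriented bipartite graph with parts $X$ and $Y$. On questions $(x,y)$, an arc $x\to y$ demands $a<b$, and an arc $y\to x$ demands $b<a$. The \emph{loss} of a box is the sum, over all arcs, of the probability that the demand is violated. A class of boxes \emph{achieves} $D$ if it contains boxes of arbitrarily small loss, with no restriction on $M$. The \emph{period} of a strong component with more than one vertex is the greatest common divisor of the lengths of its directed cycles. It is always even.

The patterns needed for agreement are the \emph{equality patterns} $D_r$. These have questions $x_1,\ldots,x_r$ and $y_1,\ldots,y_r$, with arcs $y_i\to x_i$ for all $i$ and $x_i\to y_j$ for all $i\neq j$. Thus $D_2$ is a directed $4$-cycle, while $D_3$ is strongly connected with cycles of lengths $4$ and $6$, and so has period two.

\subsection{What every finite level can do}

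We begin with the positive result, from which our protocol will follow.

\begin{Theorem}\label{levels}
For every $\ell\geq2$, the boxes of level $\ell$ achieve every pattern.
\end{Theorem}

If this failed, there would be a sum-of-squares certificate of failure for every $M$. Ramsey's theorem will make the certificate depend only on the relative order of the labels, as in the order-invariance argument of Naor and Stockmeyer~\cite{NS}. We first describe the algebra in which such a certificate would lie, and show that it contains none.

A \emph{shape} is a pair of sequences $s=(x_1,\ldots,x_i;y_1,\ldots,y_j)$ as in~(\ref{word}). It has \emph{positions} $\alpha_1,\ldots,\alpha_i$ for Alice and $\beta_1,\ldots,\beta_j$ for Bob. The shape $s^*$ is obtained by reversing both sequences. The shape $st$ is obtained by concatenating the sequences of each party, merging the two positions at a junction if they carry the same question. In particular, $s^*s$ consists of two copies of $s$ that share $\alpha_1$ and $\beta_1$ (where these exist).

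Let $\mathcal Q_s$ be the space of real functions of a linear order $\prec$ on the positions of $s$. For $f\in\mathcal Q_s$ and $g\in\mathcal Q_t$, define $fg\in\mathcal Q_{st}$ by $(fg)(\prec)=f({\prec}|_s)\,g({\prec}|_t)$, and let $f^*\in\mathcal Q_{s^*}$ be $f$ with the positions reversed. This makes $\mathcal Q=\bigoplus_s\mathcal Q_s$ a $*$-algebra. A \emph{type} is a shape together with an order, and we identify it with its indicator function. For an arc $e$ joining $x$ and $y$, let $\tau_e$ be the type of shape $(x;y)$ in which the tail precedes the head, and put $L=\sum_e(1-\tau_e)$.

\begin{Lemma}\label{nosos}
If $\eps>0$, then $L-\eps$ is not a finite sum $\sum_rp_r^*p_r$ with $p_r\in\mathcal Q$.
\end{Lemma}
\textbf{Proof}
Suppose that it is. We shall force the $p_r$ into a small subalgebra, which has a multiplicative functional that vanishes on $L$.

\emph{Step 1: degrees.}
Let $\mathcal R=\bigoplus_s\mathcal R_s$ be a $*$-subalgebra, where $\mathcal R_s\subseteq\mathcal Q_s$. A \emph{degree} on $\mathcal R$ assigns a non-negative integer $d(f)$ to each element of each $\mathcal R_s$, so that: \\
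(a) $d(f^*)=d(f)$, and each set $\{f\in\mathcal R_s:d(f)\leq m\}$, $m\geq0$, is a subspace; \\
(b) $d(fg)\leq d(f)+d(g)$; \\
(c) $d(\sum_rf_r^*f_r)\geq2\max_rd(f_r)$ whenever the $f_r$ have a common shape.

We claim that if the $p_r$ lie in $\mathcal R$ and all components of $\sum_rp_r^*p_r$ have degree zero, then so do all components $p_{r,s}$ of the $p_r$.

Otherwise, let $m>0$ be the largest degree of a component $p_{r,s}$. Among the shapes attaining it, choose $s$ with lengths $(i,j)$ lexicographically least. Suppose that $t$ and $t'$ both attain it and that $t^*t'=s^*s$. Their Alice lengths are each at least $i$ and sum to at most $2i$, so both equal $i$. The same argument then applies to their Bob lengths, and so $t=t'=s$. Hence the component of $\sum_rp_r^*p_r$ of shape $s^*s$ is $\sum_rp_{r,s}^*p_{r,s}$ plus terms of degree less than $2m$. By (a) and (c) it has positive degree, a contradiction.

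\emph{Step 2: comparisons within one party.}
A \emph{cube} is a family of orders $\prec_\sigma$ on one shape, indexed by $\sigma\in\{0,1\}^N$ for some $N$, in which every comparison between positions of different parties is constant and every other comparison depends on at most one coordinate of $\sigma$. Let $d(f)$ be the maximum, over all cubes, of the degree of the multilinear polynomial $\sigma\mapsto f(\prec_\sigma)$. This is finite, since $f$ is a polynomial in the comparisons. Property (a) is clear, and (b) holds because cubes restrict to cubes.

For (c), take a cube on $s$ and a monomial $\sigma^I$ that attain $\max_rd(f_r)$. Let $c_r$ be the coefficient of this monomial in $f_r$. All orders in the cube divide the positions into the same sequence of \emph{runs}, that is, maximal intervals belonging to one party.

Define an order $\prec_{\sigma,\sigma'}$ on $s^*s$ as follows. Unite the two copies of each run, keeping the sequence of runs, and order the first copy by $\prec_\sigma$ and the second by $\prec_{\sigma'}$. If the copies are disjoint, put the first before the second. Otherwise they share exactly one position, and we substitute the whole second copy for that position in the first. This is a cube, and it restricts to $\prec_\sigma$ and $\prec_{\sigma'}$ on the two copies of $s$. On it, $\sum_rf_r^*f_r$ has coefficient $\sum_rc_r^2>0$ at $\sigma^I\sigma'^I$, proving (c).

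The components of $L-\eps$ have degree zero, so Step 1 applies. Every $p_{r,s}$ is therefore unchanged when two positions of one party that are adjacent in the order are exchanged. Thus the $p_r$ lie in the subalgebra $\mathcal R$ of functions that depend only on comparisons between the two parties.

\emph{Step 3: a basis for $\mathcal R_s$.}
Call the elements of $\{1,\ldots,i\}\times\{1,\ldots,j\}$ \emph{cells}, order them coordinatewise, and view them also as the edges of a complete bipartite graph. Let $z_{(u,v)}$ be the indicator of $\alpha_u\prec\beta_v$. The monomials $z_\Gamma=\prod_{e\in\Gamma}z_e$ span $\mathcal R_s$. Write $\Cut(\Gamma)$ for the set of cells that are comparable with every cell of $\Gamma$.

A \emph{broken circuit} is a cycle with its lexicographically first cell removed. The monomials $z_\Gamma$ for which $\Gamma$ contains no broken circuit form a basis of $\mathcal R_s$. This is the theorem of Varchenko and Gelfand~\cite{VG}, applied to functions on acyclic orientations. We need the following refinement:
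\begin{equation}\label{straight}
\textrm{$z_\Gamma$ is a combination of basis monomials $z_{\Gamma'}$ with $\Cut(\Gamma')\supseteq\Cut(\Gamma)$.}
\end{equation}

To see this, suppose that $\Gamma\supseteq C\setminus\{e\}$, where $C$ is a cycle with first cell $e=(u,v)$. Then $C$ also contains cells $(u,v')$ and $(u',v)$ with $v'>v$ and $u'>u$. Any cell incomparable with $e$ is incomparable with one of these two, so $\Cut(\Gamma\cup\{e\})=\Cut(\Gamma)$. Split $C$ into alternate edges $C^+$ and $C^-$. Since an order has no directed cycle,
\[ \prod_{C^+}z\prod_{C^-}(1-z)=0=\prod_{C^+}(1-z)\prod_{C^-}z . \]
Either relation expresses $z_C$ through proper subsets of $C$. Their difference expresses $z_{C\setminus\{e\}}$ through the other proper subsets. So $z_\Gamma$ can be rewritten using subsets of $\Gamma\cup\{e\}$, each of which is smaller than $\Gamma$ or has $e$ in place of a later cell. This process terminates, proving~(\ref{straight}).

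Note also that $(u,v')$ and $(u',v)$ are incomparable. Hence $z_\Gamma$ is a basis monomial whenever $\Gamma$ is a chain.

\emph{Step 4: reduction to chains.}
Let $d(\Gamma)$ be $i+j-2$ minus the number of steps in a longest chain in $\Cut(\Gamma)$, or zero if the shape has no cells. Let $\mathcal F_m\subseteq\mathcal R_s$ be spanned by the $z_\Gamma$ with $d(\Gamma)\leq m$, and now let $d(f)$ be the least $m\geq0$ with $f\in\mathcal F_m$. We check that this is a degree on $\mathcal R$. Property (a) is clear.

In a product of shapes, every cell of the first factor is less than or equal to every cell of the second. Longest chains for the two factors can therefore be joined by unit steps, or extended by unit steps to a corner if one factor has no cells. This gives (b).

For (c), let $m=\max_rd(f_r)>0$, and suppose that $f=\sum_rf_r^*f_r$ has degree less than $2m$. Let $o$ be the central cell of $s^*s$. By construction, $f$ is a combination of monomials with $o\in\Cut(\Gamma)$. It is also a combination of monomials with $d(\Gamma)<2m$. By~(\ref{straight}), every monomial in its basis expansion has both properties.

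Such a monomial factors as $z_{\Gamma_1}^*z_{\Gamma_2}$, using the cells at most $o$ and the cells at least $o$. Take a longest chain $(o_t)$ in $\Cut(\Gamma)$. The coordinatewise minima $o_t\wedge o$ are comparable with all cells of the first factor, and the maxima $o_t\vee o$ with all cells of the second. At each step at least one of the two increases, since their sum is $o_t+o$. Hence $d(\Gamma_1)+d(\Gamma_2)\leq d(\Gamma)<2m$, and one of the factors lies in $\mathcal F_{m-1}$.

Choose a linear functional $\mu$ on $\mathcal R_s$ that vanishes on $\mathcal F_{m-1}$ but not on every $f_r$. Write it as a combination of evaluations at orders. The space $\mathcal F_{m-1}$ is closed under multiplication by $z_{(1,1)}$. So, replacing $\mu$ by $\mu(z_{(1,1)}\,\cdot)$ or $\mu((1-z_{(1,1)})\,\cdot)$, we may assume that all these orders compare $\alpha_1$ with $\beta_1$ in the same way. Any two of them then have a common extension to $s^*s$. This gives a functional on $\mathcal R_{s^*s}$ that maps $g_1^*g_2$ to $\mu(g_1)\mu(g_2)$. It vanishes on $f$ by the previous paragraph, yet it maps $f$ to $\sum_r\mu(f_r)^2>0$. This proves (c).

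If $d(\Gamma)=0$, then every cell of $\Gamma$ is comparable with all members of one maximal chain of cells, and so belongs to that chain. By Step 1, each $p_r$ is thus a combination of monomials $z_\Gamma$ in which $\Gamma$ is a chain.

\emph{Step 5: the contradiction.}
These chain monomials are linearly independent, and are closed under products and $*$. Define a linear functional $\chi$ on their span by substituting $1$ for $z_{(u,v)}$ if $x_u\to y_v$ is an arc, and $0$ otherwise. Then $\chi$ is multiplicative and $*$-invariant, and $\chi(1)=\chi(\tau_e)=1$ for every arc $e$. So $-\eps=\chi(L-\eps)=\sum_r\chi(p_r)^2\geq0$, which is false.
\done

\noindent\textbf{Proof of Theorem~\ref{levels}}
Suppose that every box of level $\ell$ has loss greater than some $\eps>0$. For a finite set $S\subset\mathbb Q$, put
\[ L_S=\sum_{x\to y}\Big(1-\sum_{a<b}E^x_aF^y_b\Big)+\sum_{y\to x}\Big(1-\sum_{b<a}E^x_aF^y_b\Big), \]
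where $a,b$ range over $S$. For $S=\{1,\ldots,M\}$, the loss of the box given by $\Lambda$ is at most $\Lambda(L_S)$. We claim that there is a positive semidefinite matrix $K$, indexed by the words of length at most $\ell$, with
\begin{equation}\label{cert}
L_S-\eps=\sum_{w,w'}K(w,w')\,w^*w' .
\end{equation}
Indeed, the cone of such sums contains $1-w^*w$, by telescoping over the letters of $w$. It therefore contains $2\pm(w^*w'+w'^*w)$, so $1$ is an interior point of it among the self-adjoint elements of degree at most $2\ell$. If $L_S-\eps$ lay outside the cone, a separating functional could be normalised to give a box of level $\ell$ and loss at most $\eps$.

Setting generators to zero shows that~(\ref{cert}) persists when $S$ is replaced by a subset and $K$ is restricted accordingly. This bounds $K$ independently of $M$, as follows. The complexification of $\mathcal A_S$ is the group algebra of a direct product of two free products of cyclic groups, so it has a faithful trace. Applying that trace to~(\ref{cert}), for $|S|\leq\ell$, bounds each diagonal entry of $K$.

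Colour each set of at most $2\ell$ labels by the restriction of $K$ to it, rounded to a given precision. Apply Ramsey's theorem, let $M$ grow and the precision improve, and pass to a convergent subsequence. We obtain a bounded positive semidefinite kernel $K(w,w')=\langle\phi(w),\phi(w')\rangle$ on the words with labels in $\mathbb Q$. It satisfies~(\ref{cert}) for every finite $S$, and is invariant under increasing relabellings.

Call a word \emph{generic} if its labels are distinct. A generic word has a type. For a set $U$ of parties, say that two generic words \emph{share $U$} if their first labels coincide for each party in $U$, and they have no other labels in common. We claim that $K(w,w')$ then depends only on $U$ and the two types, and we denote it by $K_U(\tau,\tau')$.

Any two interleavings of the labels are connected by exchanges of an unshared label $a$ of $w$ with an adjacent unshared label $b$ of $w'$. So it suffices to treat one exchange. In an interval containing no other labels, choose $a_1<b_1<a_2<b_2<\cdots$ such that $\phi(w(a_t))$ and $\phi(w'(b_u))$ converge weakly. Both iterated limits of $K(w(a_t),w'(b_u))$ equal the inner product of the weak limits. One of them is the value for $a<b$ and the other is the value for $b<a$, proving the claim.

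Next we use a form of the Hoeffding decomposition. Write $\tau\sim_U\tau'$ if, for each party in $U$, both types have a first question and these are equal. When $U$ contains both parties, require also that the types compare $\alpha_1$ with $\beta_1$ in the same way. On each class of $\sim_U$, the matrix
\[ \Delta_U=\sum_{V\subseteq U}(-1)^{|U\setminus V|}K_V \]
is positive semidefinite. To see this, fix two labels, marked $+$ and $-$, for each party in $U$. If there are two parties, put both of Alice's labels on the required side of both of Bob's. For each $\tau$ in the class and each choice of signs, take $N$ words of type $\tau$ with the indicated first labels, using no other label twice in the whole construction. Let $v_\tau$ be $1/N$ times the sum of their vectors $\phi(w)$, each multiplied by the product of its signs. Then $\langle v_\tau,v_{\tau'}\rangle=2^{|U|}\Delta_U(\tau,\tau')+O(1/N)$, and we let $N\to\infty$.

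Finally, compare the coefficients of generic words in~(\ref{cert}). Let $U(\tau,\tau')$ be the set of parties whose first questions in $\tau$ and $\tau'$ exist and agree. The product $w^*w'$ is a generic word exactly when $w$ and $w'$ are generic, of types $\tau$ and $\tau'$ say, and share $U(\tau,\tau')$. Moreover, the factorisations $w^*w'$ of a given generic word correspond bijectively to the pairs $(\tau,\tau')$ for which its type occurs in $\tau^*\tau'$. Hence, in $\mathcal Q$,
\[ L-\eps=\sum_{\tau^*\tau'\neq0}K_{U(\tau,\tau')}(\tau,\tau')\,\tau^*\tau'
=\sum_U\sum_{\tau\sim_U\tau'}\Delta_U(\tau,\tau')\,\tau^*\tau' . \]
The right side is a sum of elements $p^*p$, contradicting Lemma~\ref{nosos}.
\done

\begin{Corollary}\label{protocol}
For every $\ell\geq2$ and $\eps>0$ there is an $M$ with the following property. If the two largest components of a network together hold at least $n/2+M$ processors, then for every $k$ there is a majority agreement protocol that uses one box of level $\ell$ and fails with probability at most $\eps$ on each input.
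\end{Corollary}
\textbf{Proof}
Let $r=\lceil2/\eps\rceil$, and take a box of level $\ell$ with outputs in $\{0,\ldots,M\}$ and loss at most $\eps/2$ for $D_r$. Precede it by a shared uniformly random map from $\{1,\ldots,k\}$ to $\{1,\ldots,r\}$. The result still has level $\ell$, since this class is closed under duplicating questions and under mixtures. With probability at least $1-\eps$, it gives $b<a$ on equal values and $a<b$ on unequal values.

Let $H$ and $J$ be the largest and second largest components. We may assume that $|H|\leq q-1$, and then $M\leq|J|\leq q-1$. So there are integers $0\leq c_H\leq|H|-M$ and $0\leq c_J\leq|J|-M$ with $c_H+c_J+M=q-1$.

Each of $H$ and $J$ nominates the input of one fixed processor and enters it into the box. Then $c_H+a$ processors of $H$ output the nominee of $H$, and $c_J+M-b$ processors of $J$ output the nominee of $J$. All remaining processors in the network output $1$.

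The number of processors that follow a nominee is $q-1+a-b$. If the nominees agree and $b<a$, their common value receives at least $q$ outputs. If they differ and $a<b$, the value $1$ receives at least $n-q+2\geq q$ outputs. Both (i) and (ii) hold in these cases.
\done

\subsection{What entanglement can do}

We now classify the patterns that quantum theory achieves.

\begin{Theorem}\label{quantum}
For a pattern $D$, the following are equivalent: \\
(a) quantum boxes achieve $D$; \\
(b) commuting boxes achieve $D$; \\
(c) no strong component of $D$ has period two.
\end{Theorem}

For the obstruction, we work in a von Neumann algebra with a faithful normal finite trace $\tr$ and trace norm $\|\cdot\|_1$. Matrix algebras suffice for quantum boxes, and hence for Theorem~\ref{impossible}. For self-adjoint $S$, put $\Omega(S)=\tr(S\log|S|)$. The following estimates, and the proof of the second, are essentially Kalton's (see~\cite{K89} and~\cite[Theorem 2.7]{K98}).

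\begin{Lemma}\label{kalton}
If $S$ and $S'$ are self-adjoint and $T$ is nilpotent, then
\begin{gather}
|\Omega(S+S')-\Omega(S)-\Omega(S')|\leq2(\|S\|_1+\|S'\|_1),\label{add}\\
\Omega(\re T)\geq-12\|T\|_1.\label{nil}
\end{gather}
\end{Lemma}
\textbf{Proof}
For positive $P,P'$, operator monotonicity of $\log t$ and operator convexity of $t\log t$ give
\[ 0\leq\Omega(P+P')-\Omega(P)-\Omega(P')\leq(\log2)\tr(P+P'). \]
Apply this twice to each side of the identity $(S+S')_++S_-+S'_-=(S+S')_-+S_++S'_+$. Each side has trace at most $\|S\|_1+\|S'\|_1$, so~(\ref{add}) follows.

The function $g(z)=(\re z)\log|z|+2|z|$ is continuous, and away from zero its Laplacian is $2(\re z+|z|)/|z|^2\geq0$. So it is subharmonic. On a large disc, it is thus a harmonic function plus an integral of the functions $\log|z-w|$ against a positive measure.

Put $\Phi(\zeta)=(T+\zeta T^*)/2$. The function $\zeta\mapsto\tr\log|\Phi(\zeta)-w|$ is subharmonic. For matrices it is the logarithm of the modulus of a polynomial, and in general this is a theorem of Brown~\cite{Brown}. Hence the sum of $g$ over the eigenvalues of $\Phi(\zeta)$ (in general, its integral against the Brown measure) is subharmonic in $\zeta$. It vanishes at $\zeta=0$, since $T$ is nilpotent.

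Write $T=R+iI$ with $R,I$ self-adjoint. Then $\Phi(e^{2i\theta})=e^{i\theta}S_\theta$, where $S_\theta=R\cos\theta+I\sin\theta$ has $\|S_\theta\|_1\leq\|T\|_1$. Therefore
\[ 0\leq\frac1\pi\int_0^\pi\big(\Omega(S_\theta)\cos\theta+2\|S_\theta\|_1\big)\,d\theta . \]
Both $R$ and $I$ have trace zero, so $\Omega(tR)=t\Omega(R)$ and $\Omega(tI)=t\Omega(I)$ for real $t$. By~(\ref{add}), $\Omega(S_\theta)$ is within $4\|T\|_1$ of $\Omega(R)\cos\theta+\Omega(I)\sin\theta$. Thus $0\leq\frac12\Omega(R)+6\|T\|_1$.
\done

\noindent\textbf{Proof of Theorem~\ref{quantum}}
Clearly (a) implies (b).

\emph{(c) implies (a).}
It suffices to treat each strong component separately. Indeed, we can then take the tensor product of the states, and give the components disjoint output ranges, arranged in a topological order. Single vertices are trivial, so consider a component of period $2p$ with $p\geq2$. Its vertices can be given classes modulo $2p$, even on $X$ and odd on $Y$, so that every arc adds one. If $x$ has class $2\alpha$ and $y$ has class $2\beta+1$, then $\alpha-\beta\equiv0\pmod p$ for an arc $x\to y$, and $\alpha-\beta\equiv1\pmod p$ for an arc $y\to x$.

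For $0<s<1$, the function $g_s(z)=(1-z^p)^{-s/p}$ is square-integrable on the unit circle and has only non-negative Fourier frequencies. On the circle, let $\theta(z)=\arg(1-z^p)\in(-\pi/2,\pi/2)$, so that $e^{2i\theta}=-z^p$. Put $u(z)=e^{i\pi/p}\bar ze^{2i\theta/p}$, with $u=1$ where $z^p=1$. Then $u$ is piecewise constant, $u^p=1$, and
\[ ug_s=e^{i\pi/p}\,\bar z\,\overline{g_s}\;e^{2i(1-s)\theta/p}. \]
The function $\bar z\,\overline{g_s}$ has only negative frequencies, and the last factor tends uniformly to $1$ as $s\to1$. Taking $s$ near $1$ and truncating the Taylor series of $g_s$, we obtain a polynomial $\lambda$ such that $u\lambda$ has all but an arbitrarily small fraction of its squared norm at negative frequencies.

Let the parties share the normalisation of $\sum_t\lambda(t)|t\rangle|t\rangle$, where $t$ runs over the $N$th roots of unity. Alice multiplies $|t\rangle$ by $u(t)^\alpha$, and Bob multiplies it by $u(t)^{-\beta}$. They measure in the Fourier bases $N^{-1/2}\sum_tt^{-a}|t\rangle$ and $N^{-1/2}\sum_tt^b|t\rangle$, where $0\leq a,b<N$. With $f=u^{\alpha-\beta}\lambda$, for each fixed integer $r$ we have
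\[ \Pr(b-a=r)=\Big(1-\frac{|r|}N\Big)\frac{|N^{-1}\sum_tf(t)t^{-r}|^2}{N^{-1}\sum_t|\lambda(t)|^2}\longrightarrow\frac{|\hat f(r)|^2}{\|f\|_2^2} \]
as $N\to\infty$. So, with probability as near to $1$ as we wish, $b\geq a$ on the arcs $x\to y$ and $b<a$ on the arcs $y\to x$. The parties output $2a$ and $2b+1$.

\emph{(b) implies (c).}
Suppose that some strong component has period two, and that a commuting box has loss less than $\eta^2/4$. We shall bound $\eta$ from below in terms of $D$ alone.

We first find, in an algebra with a finite trace, projective measurements $(E^x_a)_a$, a positive element $\rho$ of trace one, and an element $T_\pi$ for each directed path $\pi=(x\to y\to x')$, such that
\begin{equation}\label{tri}
\|T_\pi-\rho\|_1<\eta,\qquad E^x_aT_\pi E^{x'}_{a'}=0\quad\textrm{for }a\geq a'.
\end{equation}
Let $\Pi$ and $\Pi'$ be the projections onto the events that the first and second arcs of $\pi$ are satisfied. On the von Neumann algebra $\mathcal M$ generated by Alice's measurements, define
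\[ \omega(Q)=\langle\psi,Q\psi\rangle,\qquad\omega_\pi(Q)=\langle\Pi'\psi,Q\Pi\psi\rangle . \]
Then $\|\omega_\pi-\omega\|\leq\|\Pi\psi-\psi\|+\|\Pi'\psi-\psi\|<\eta$. Also
\[ \omega_\pi(E^{x'}_{a'}QE^x_a)=\sum_{b:\,a<b<a'}\langle\psi,E^{x'}_{a'}QE^x_aF^y_b\psi\rangle, \]
which vanishes for $a\geq a'$. In finite dimensions, the densities of $\omega$ and $\omega_\pi$ therefore satisfy~(\ref{tri}).

In general we may assume that the Hilbert space is separable. Haagerup's reduction theorem~\cite[Theorem 2.1]{HJX} gives a von Neumann algebra that contains $\mathcal M$, has a normal conditional expectation onto $\mathcal M$, and is the weak closure of an increasing union of subalgebras $\mathcal N_t$ with faithful normal finite traces. Extend $\omega$ and $\omega_\pi$ by the expectation. By Kaplansky's density theorem, applied to $\sum_aaE^x_a$, each measurement is a strong limit of projective measurements $(\tilde E^x_a)_a$ in the union. The truncated functionals $Q\mapsto\sum_{a<a'}\omega_\pi(\tilde E^{x'}_{a'}Q\tilde E^x_a)$ then converge to $\omega_\pi$ in norm. Restrict to a suitable $\mathcal N_t$, approximate the densities by bounded elements, and truncate again. This gives~(\ref{tri}) for the measurements $\tilde E$.

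We now assemble the $T_\pi$ into a nilpotent element that violates~(\ref{nil}). Since the period is two, there are a vertex $x_0\in X$ and an integer $m\geq2$ such that $x_0$ lies on a closed directed walk of length $2j$ for every $j\geq m$. For a large integer $N$, write
\begin{equation}\label{poly}
(1-t)^N\sum_{j<m}\binom{N+j-1}{j}t^j=1-\sum_{j=m}^{N+m-1}c_jt^j .
\end{equation}
The low-order terms vanish because the sum on the left is a Taylor polynomial of $(1-t)^{-N}$.

Form a directed graph from cycles of lengths $m,\ldots,N+m-1$ that meet only at one common vertex. Using the closed walks, assign to each of its vertices $v$ a question $x(v)$, and to each of its arcs $vv'$ a path $\pi(vv')$ of length two from $x(v)$ to $x(v')$. Let $W$ be its weighted adjacency matrix, with weight $c_j$ on one arc of the cycle of length $j$ and weight $1$ on the others. Then $W$ has zero diagonal. Since any two cycles meet, $\det(1-tW)$ is the polynomial~(\ref{poly}).

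So the non-zero eigenvalues of $W$ are $N$ copies of $1$, together with the $m-1$ roots of $\sum_{j<m}\binom{N+j-1}{j}z^{m-1-j}$. These roots sum to $-N$. They have modulus at most $2N$, because $\binom{N+j-1}{j}\leq N^j$. Writing their real parts as $Nt_j$, we have
\[ \sum_jNt_j\log|Nt_j|=-N\log N+N\sum_jt_j\log|t_j|\leq-N\log N+2(m-1)N . \]
By rescaling its Jordan form, $W$ is similar to matrices arbitrarily close to diagonal. Hence we can fix $W'=VWV^{-1}$ with
\begin{equation}\label{W}
\Omega(\re W')\leq-N\log N+2mN,\qquad\|W'\|_1\leq2mN .
\end{equation}

Let $T$ be the block matrix with entries $W_{vv'}T_{\pi(vv')}$ on the arcs, and zero elsewhere. By~(\ref{tri}), it is strictly triangular with respect to the projections $\bigoplus_vE^{x(v)}_a$, and so it is nilpotent. Thus
\[ T'=(V\otimes1)T(V^{-1}\otimes1)=W'\otimes\rho+B \]
is nilpotent too, and $\|B\|_1\leq C\eta$. Here and below, $C$ denotes a constant depending only on $m$ and $N$.

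The diagonal blocks of $T-W\otimes\rho$ vanish, and conjugation by $V\otimes1$ preserves their sum. So $\re B$ has zero partial trace over the first factor. If $W$ is a $d\times d$ matrix, the conjugates of $\re B$ by the $d^2$ Weyl (generalised Pauli) matrices therefore sum to zero. They all have the same value of $\Omega$, so repeated use of~(\ref{add}) gives $|\Omega(\re B)|\leq C\eta$. Furthermore, since $\tr W'=0$ and $\tr\rho=1$,
\[ \Omega(\re W'\otimes\rho)=\Omega(\re W')\tr\rho+\tr(\re W')\,\Omega(\rho)=\Omega(\re W'). \]
Applying~(\ref{nil}) to $T'$, and then using~(\ref{add}) and~(\ref{W}), we obtain
\[ N\log N\leq30mN+C\eta . \]
Fixing $N$ with $\log N\geq30m+1$ gives the required lower bound on $\eta$.
\done

Theorems~\ref{levels} and~\ref{quantum}, applied to $D_3$, give the following separation.

\begin{Corollary}\label{gap}
Let Alice and Bob receive independent uniform questions from $\{1,2,3\}$ and give answers in $\{0,\ldots,M\}$. They win if Alice's answer is larger when the questions are equal, and smaller when they differ. There is an absolute constant $c_0>0$ such that no commuting box wins with probability above $1-c_0$, whatever the value of $M$. At each fixed NPA level, the best winning probability tends to $1$ as $M\to\infty$.
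\end{Corollary}

\subsection{Entangled networks}

In an \emph{entangled protocol}, the processors share a quantum state of any finite dimension, prepared before the inputs are known, and may use unlimited quantum communication inside each component. This includes all protocols with shared randomness. The \emph{error} is the maximum, over all inputs, of the probability that (i) or (ii) fails.

\begin{Theorem}\label{impossible}
There is an absolute constant $c>0$ such that, in every network with $h<q$, every entangled majority agreement protocol for $k$ values has error at least $c-\kappa/k$.
\end{Theorem}
\textbf{Proof}
Let the error be $\eps$, and put $\delta=\eps+\kappa/k$. Note that $1/k\leq\delta$, since $\kappa\geq1$. Assuming that $\delta$ is small, we shall construct a quantum box with loss $O(\delta)$ for $D_3$. All implied constants are absolute, so Theorem~\ref{quantum} then gives $\delta\geq c$.

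Starting with the components, repeatedly merge two groups of processors whose total size is at most $n/3$. This leaves at most five groups, each of size at most $\max(h,n/3)$. Put $\gamma=q-\max(h,n/3)$, so that $n/\gamma\leq6\kappa$. For each group, a majority value needs at least $\gamma$ outputs from outside that group.

We only use inputs that are constant on each group. By enlarging the spaces, we may assume that the shared state is a vector $\psi$, and that each group makes a projective measurement determined by its input. Let $Z$ be the number of processors that output their own input, and let $\xi=Z/n-1/2$.

Consider two experiments. In the first, all groups receive the same uniformly random value. In the second, they receive independent uniformly random values. The output distribution of a group depends only on its own input, so $\mathbb E\xi$ is the same in both.

In the first experiment, $\Pr(\xi<0)\leq\delta$ by (ii). In the second, the expected number of processors outside a given group that output that group's input is at most $n/k$. That input is therefore the majority value with probability at most $n/(\gamma k)\leq6\delta$. If the majority value is not the input of any group, then $Z\leq n-q<n/2$. Hence $\Pr(\xi>0)\leq31\delta$ in the second experiment. Since the two means agree and $|\xi|\leq1/2$, we conclude that
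\begin{equation}\label{tight}
\mathbb E|\xi|=O(\delta)\quad\textrm{in both experiments.}
\end{equation}

As $\mathbb EZ\geq(1/2-\delta)n$, some group contributes at least $n/11$ to $\mathbb EZ$. Call it Alice, call the union of the other groups Bob, and write $Z=Z_A+Z_B$ accordingly. Bob may be large enough to form a majority by himself. Our next task is to pass to a part of the state on which he does not.

For $t$ uniform in $[n/40,n/20]$, the events $\{Z_A>t\}$ and $\{Z_B<n/2-t\}$ differ with probability at most $40\,\mathbb E|\xi|$. By~(\ref{tight}), we can fix $t$ so that they differ with probability $O(\delta)$ in both experiments. Also $\Pr(Z_A>t)\geq1/11-1/20>1/25$.

Let $P_v$ be the projection for the first event when Alice has input $v$. Let $Q_{\mathbf w}$ be the projection for the second when Bob's groups have inputs $\mathbf w$, and write $Q_w$ when these all equal $w$. The probability that the events differ is $\|P_v\psi-Q_{\mathbf w}\psi\|^2$. By the second experiment, we can fix $\mathbf w$ so that $\varphi=Q_{\mathbf w}\psi$ satisfies $\mathbb E_v\|P_v\psi-\varphi\|^2=O(\delta)$. In particular $\|\varphi\|\geq1/6$ for small $\delta$. The first experiment then gives
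\begin{equation}\label{close}
\mathbb E_w\|Q_w\psi-\varphi\|^2=O(\delta).
\end{equation}

Now give Alice the input $v$ and all of Bob's groups the input $w$. Let $R_{vw}$ be the projection onto $\{Z<q\}$ if $v=w$, and onto $\{Z\geq q\}$ if $v\neq w$. We claim that
\begin{equation}\label{bad}
\mathbb E\|R_{vw}Q_w\psi\|^2=O(\delta),
\end{equation}
both for uniformly random $v=w$ and for uniformly random $v\neq w$.

The first case follows from (ii). In the second, we must bound the probability that $Z\geq q$ and $Z_B<n/2-t$. On this event, either the protocol fails or the majority value is $v$ or $w$. If it is $v$, then at least $\gamma$ of Bob's processors output $v$. Their output distribution does not depend on $v$, so this has probability at most $n/(\gamma(k-1))=O(\delta)$. If it is $w$, then more than $t\geq n/40$ of Alice's processors output $w$, which similarly has probability at most $40/(k-1)$. This proves~(\ref{bad}).

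By~(\ref{close}) and~(\ref{bad}), we have $\mathbb E\|R_{vw}\varphi\|^2=O(\delta)$ in both cases. So there are three distinct values for which the nine terms $\|R_{vw}\varphi\|^2$ sum to $O(\delta)$. Use these values as the questions, with the state $\varphi/\|\varphi\|$ and the outputs
\[ a=2n+2Z_A+1,\qquad b=2n+2(q-Z_B). \]
Then $b<a$ if $Z\geq q$, and $a<b$ otherwise. This is a quantum box with loss $O(\delta)$ for $D_3$, as required.
\done

\section{Concluding Remarks}

For a network with no majority component, and for error at most $c/2$, the largest number of values that an entangled protocol can handle lies between $\lfloor\kappa\rfloor$ and $2\kappa/c$. No assumption on the second largest component is needed.

Three components of equal size show the contrast with the NPA hierarchy most clearly. Here $\kappa<4$, so at this error entanglement handles only a bounded number of values, however large $n$ is. Any fixed NPA level handles every number of values, with error tending to zero as $n\to\infty$.

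We have not optimised the constant $c$, which is very small, and the use of Ramsey's theorem gives no practical bound on $M(\ell,\eps)$. Two questions remain. We do not know whether entangled protocols with vanishing error can ever handle more than $\kappa$ values. Nor do we know whether Corollary~\ref{protocol} has an analogue, using boxes with more than two parties, when the two largest components together hold less than half of the network.

\end{document}
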